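# EXACT CONSISTENCY THRESHOLDS OF RELAXED SQP SUBPROBLEMS FOR MATHEMATICAL PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** SQP methods for mathematical programs with linear complementarity constraints (MPLCCs) often linearize the relaxation $y\circ w\le\tau e$. We determine how far $\tau$ can be reduced at a feasible point of the relaxed problem before the linearized constraints, without the trust-region bound, become inconsistent. An exact formula is given for the smallest reduction factor that is safe for all right-hand sides. When the upper-level constraints do not involve $y$, some factor below one is safe for all the remaining data exactly when the lower-level matrix is sufficient. For monotone matrices of order $m$, the sharp factor is then $(\sqrt m-1)/(\sqrt m+1)$. For a fixed feasible MPLCC and $\tau\to0$, the smallest safe new parameter is zero, of exact order $\tau^2$, or of exact order $\tau^{3/2}$. The three cases are characterized geometrically, and no constraint qualification is needed.

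*2020 Mathematics Subject Classification.* Primary: 90C33, 90C55; Secondary: 65K05.

*Key words and phrases.* Linear complementarity constraints, SQP, restoration phase, sufficient matrix.

## 1. Introduction

Our subject is the mathematical program with linear complementarity constraints (MPLCC)

$$
\begin{aligned}
\min\quad & f(x,y)\\
\text{s.t.}\quad & Cx+Dy\le r,\\
& Ax+By=b,\\
& Nx+My-w=q,\\
& 0\le w\perp y\ge0,
\end{aligned}\tag{P}
$$

where $x\in\mathbb R^n$, $y,w\in\mathbb R^m$, and the data have conforming sizes.

The relaxation of Scholtes [14] replaces $w\perp y$ by $y\circ w\le\tau e$. The SQP method of Liu, Perakis and Sun [11] and the trust-region filter-SQP method of Hao and Liu [6] linearize these inequalities and reduce $\tau$ as they proceed. A reduction may leave the linearized constraints without a solution, and both methods guard against this with an auxiliary linear program. In [6] this is the restoration phase. Hao and Liu multiply $\tau$ by $0.1$ at each update, and they observed no restoration near the limit points of their experiments.

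Inconsistent subproblems have been studied before. Fukushima and Pang [5] gave conditions for the feasibility of SQP subproblems with equilibrium constraints. Fletcher, Leyffer, Ralph and Scholtes [4] showed that the subproblem with $\tau=0$ can be inconsistent arbitrarily near a solution. In [4] and in Leyffer [10], the linearized constraint is perturbed by a power of the complementarity residual, within a local analysis under MPEC-LICQ. Anitescu [1] uses the elastic mode instead.

We ask a quantitative question that does not seem to have been considered: *how fast can $\tau$ be reduced without making restoration necessary?* The answers concern the linearized constraints without the trust-region bound, except where stated otherwise.

1. The smallest factor that is safe at every feasible point of the relaxation, for all right-hand sides, is an explicit function of one number $\gamma$ determined by the matrices (Theorem 3.2). Theorem 3.3 characterizes when this factor is below one.
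2. For $B=0$ and $D=0$, a factor below one exists for all $A,C,N$ exactly when $M$ is sufficient. We find the sharp factor for $P_*(\kappa)$-matrices and for symmetric positive definite matrices with a given condition number (Theorem 3.5).
3. If $\gamma$ is finite and the starting point has $y,w>0$, a reshaped trust region keeps every subproblem consistent while $y\circ w$ tends to zero (Theorem 3.6).
4. For a fixed feasible problem and small $\tau$, the smallest safe new parameter is $0$, $\Theta(\tau^2)$ or $\Theta(\tau^{3/2})$ (Theorem 4.5).
5. If the iterates converge to a feasible point and the trust-region radii stay away from zero, every fixed factor needs only finitely many restoration phases (Theorem 4.7). Under these assumptions, this proves the observation of [6].

The tools are classical: separation of polyhedra, Hoffman's bound [7], scalarization of minimal points [8], and Väliaho's theorems on sufficient matrices [15, 16]. We make no claims about the stationarity of limit points.

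Superscripts count iterations and subscripts denote components. We write $\circ$ for the componentwise product, $e$ for a vector of ones, and $t_+=\max\{t,0\}$.

Section 2 defines the thresholds and states the algorithm. Section 3 treats arbitrary right-hand sides, Section 4 treats a fixed problem, and Section 5 gives examples.

## 2. The subproblem and a restoration-free SQP algorithm

Let $\mathcal G$ be the polyhedron of points $z=(x,y,w)$ satisfying all constraints of (P) except $w\perp y$. The relaxed problem has the feasible set

$$\mathcal F(\tau)=\{z\in\mathcal G:\ y\circ w\le\tau e\}.$$

The linearization at $z$ of $y'\circ w'$ is

$$\ell(z,z')=w\circ y'+y\circ w'-y\circ w .$$

In terms of $z'=z+d$, the constraints of the quadratic subproblem of [6] are $\|d\|_\infty\le\delta$ and

$$L(z,\tau):\qquad z'\in\mathcal G,\qquad \ell(z,z')\le\tau e. \tag{1}$$

If (1) is inconsistent, restoration is needed for every radius $\delta$. Otherwise the subproblem is consistent for all large $\delta$.

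**Definition 2.1.** For $z\in\mathcal G$, let $\sigma(z)$ be the least $\sigma\ge0$ for which $L(z,\sigma)$ is consistent. Put

$$\omega(\tau)=\sup_{z\in\mathcal F(\tau)}\sigma(z),\qquad \xi^*=\sup_{r,b,q}\ \sup_{\tau>0}\frac{\omega(\tau)}{\tau},$$

with $\sup\emptyset=0$.

The number $\sigma(z)$ is the value of a linear program. The choice $z'=z$ shows that $\xi^*\le1$. An update $\tau\to\xi\tau$ is safe at all points of $\mathcal F(\tau)$, for all $\tau$ and all right-hand sides, exactly when $\xi\ge\xi^*$.

Consider the polyhedral cone

$$\mathcal K=\{(dy,dw):\ C\,dx+D\,dy\le0,\ A\,dx+B\,dy=0,\ dw=N\,dx+M\,dy\ \text{ for some }dx\}.$$

Its dual cone $\mathcal K^*$ consists of the $(u,v)$ with $u^Tdy+v^Tdw\ge0$ on $\mathcal K$. By Farkas' lemma, these are the $(u,v)$ for which

$$u+M^Tv+B^T\pi+D^T\lambda=0,\qquad N^Tv+A^T\pi+C^T\lambda=0,\qquad\lambda\ge0 \tag{2}$$

has a solution $(\pi,\lambda)$.

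**Definition 2.2.** An index $i$ is *positive* for $(u,v)$ if $u_i>0$ and $v_i>0$, and *opposite* if $u_iv_i<0$. Set

$$S_+(u,v)=\sum_{i\text{ positive}}\sqrt{u_iv_i},\qquad S_-(u,v)=\sum_{i\text{ opposite}}\sqrt{|u_iv_i|}.$$

Let $\gamma$ be the least $g\ge0$ such that $S_+\le gS_-$ on $\mathcal K^*$, and let $\gamma=\infty$ if there is none.

A solution of (1) need not lie in $\mathcal F(\tau)$, so one safe update does not guarantee the next. To control a whole sequence, we restrict the relative steps $(\alpha_i,\beta_i)=(dy_i/y_i,\ dw_i/w_i)$ to one of the triangles

$$R_{\rm high}=\{(\alpha,\beta):\ \alpha,\beta\ge-\tfrac12,\ \alpha+\beta\le0\},\qquad R_{\rm low}=\operatorname{conv}\{(0,0),(1,-\tfrac12),(-\tfrac12,1)\}.$$

**Algorithm 2.3.** The restoration-free SQP algorithm

**Step 0** (Initialization) Given a finite $\Gamma\ge\gamma$ and $z^0\in\mathcal G$ with $y^0,w^0>0$, put
$$\mu^0=\max_iy^0_iw^0_i,\qquad \underline\mu=\min_iy^0_iw^0_i,\qquad \bar\theta=1/\max\{5,2\Gamma\}.$$
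Choose $\epsilon\in(0,\mu^0)$ and set $k=0$.

**Step 1** If $\mu^k\le\epsilon$, stop. Otherwise set
$$\nu^k=\min\Big\{1,\sqrt{8\underline\mu/\mu^k}\Big\},\qquad\theta^k=\nu^k\bar\theta,\qquad\tau^k=(1-\theta^k)\mu^k .$$

**Step 2** Choose any solution $z^{k+1}$ of $L(z^k,\tau^k)$ whose $i$th relative step lies in $R_{\rm high}$ if $y_i^kw_i^k>\mu^k/2$, and in $R_{\rm low}$ otherwise. For instance, minimize a strictly convex quadratic model of $f$ under these linear constraints.

**Step 3** Set $\mu^{k+1}=(1-\theta^k/2)^2\mu^k$, increase $k$ by one, and return to Step 1.

## 3. Consistency for all right-hand sides

**Lemma 3.1.** *Let $T_1,\dots,T_m\subset\mathbb R^2$ be nonempty polyhedra, and for given $(u,v)$ put $\psi_i=\sup\{u_is+v_it:(s,t)\in T_i\}$. There is $(dy,dw)\in\mathcal K$ with $(dy_i,dw_i)\in T_i$ for all $i$ if and only if $\sum_i\psi_i\ge0$ for every $(u,v)\in\mathcal K^*$.*

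*Proof.* Necessity follows from the definition of $\mathcal K^*$. If the polyhedra $\mathcal K$ and $\prod_iT_i$ are disjoint, some $(u,v)$ satisfies $\sum_i\psi_i<\inf_{\mathcal K}(u^Tdy+v^Tdw)$. Since $\mathcal K$ is a cone, this infimum is zero and $(u,v)\in\mathcal K^*$. ∎

**Theorem 3.2.** *For arbitrary matrices $A,B,C,D,M,N$,*

$$\xi^*=\frac{\sqrt{1+\gamma^2}-1}{\sqrt{1+\gamma^2}+1}, \tag{3}$$

*where the right-hand side is $1$ if $\gamma=\infty$.*

*Proof.* Fix $\xi\in(0,1)$ and $\tau>0$. The sign constraints and the linearized constraints in $L(z,\xi\tau)$ say that $(dy_i,dw_i)$ lies in

$$T_i=\{(s,t):\ s\ge-y_i,\ t\ge-w_i,\ w_is+y_it\le\xi\tau-y_iw_i\}.$$

*Part A.* Suppose that $(1-\xi)\gamma\le2\sqrt\xi$. Let $z\in\mathcal F(\tau)$ and $(u,v)\in\mathcal K^*$. Since $y_iw_i\le\tau$, the set $T_i$ contains $(-(1-\xi)y_i,0)$ and $(0,-(1-\xi)w_i)$. Hence

$$\psi_i\ge-(1-\xi)\min\{u_iy_i,v_iw_i\}.$$

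This gives $\psi_i\ge-(1-\xi)\sqrt{\tau u_iv_i}$ for a positive index, and $\psi_i\ge0$ for every other index.

Now let $i$ be opposite, say $u_i>0>v_i$. If $w_i=0$, then $(s,0)\in T_i$ for all $s\ge0$, so $\psi_i=\infty$. If $w_i>0$, then $(\xi\tau/w_i,-w_i)\in T_i$, so

$$\psi_i\ge u_i\xi\tau/w_i+|v_i|w_i\ge2\sqrt{\xi\tau|u_iv_i|}.$$

Adding the estimates, we obtain

$$\sum_i\psi_i\ge\sqrt\tau\,\big(2\sqrt\xi\,S_--(1-\xi)S_+\big)\ge0 .$$

Lemma 3.1 provides $(dy,dw)\in\mathcal K\cap\prod_iT_i$. With the corresponding $dx$, the point $z+d$ solves $L(z,\xi\tau)$. Thus $\xi^*\le\xi$.

*Part B.* Suppose that $(1-\xi)\gamma>2\sqrt\xi$. Take $(u,v)\in\mathcal K^*$ with $(1-\xi)S_+>2\sqrt\xi S_-$. We shall choose $y,w>0$ with $y\circ w\le\tau e$. Each $T_i$ is then the triangle with vertices

$$(-y_i,-w_i),\qquad(\xi\tau/w_i,-w_i),\qquad(-y_i,\xi\tau/y_i).$$

Up to exchanging $(u_i,y_i)$ with $(v_i,w_i)$, there are four cases. Let $\varepsilon>0$ be small.

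- If $u_i,v_i>0$, take $w_i=\sqrt{\tau u_i/v_i}$ and $y_i=\tau/w_i$. Then $\psi_i=-(1-\xi)\sqrt{\tau u_iv_i}$.
- If $u_i>0>v_i$, take $w_i=\sqrt{\xi\tau u_i/|v_i|}$ and $y_i=\tau/w_i$. Then $\psi_i=2\sqrt{\xi\tau|u_iv_i|}$.
- If $u_i>0=v_i$, take $w_i=1/\varepsilon$ and $y_i=\tau\varepsilon$. Then $\psi_i=u_i\xi\tau\varepsilon$.
- If $u_i,v_i\le0$, take $y_i=w_i=\varepsilon$. Then $\psi_i=(|u_i|+|v_i|)\varepsilon$.

For small $\varepsilon$ we have $\sum_i\psi_i<0$. Put $x=0$, $r=Dy$, $b=By$ and $q=My-w$. Then $z\in\mathcal F(\tau)$, and every step with $z+d\in\mathcal G$ has $(dy,dw)\in\mathcal K$. By Lemma 3.1, $L(z,\xi\tau)$ is inconsistent. Thus $\xi^*>\xi$.

The function $2\sqrt\xi/(1-\xi)$ increases from $0$ to $\infty$ on $(0,1)$. Equating it to $\gamma$ gives (3), and the cases $\gamma=0$ and $\gamma=\infty$ follow from Parts A and B respectively. ∎

The next theorem shows that, when no factor below one is safe, two dual vectors certify it.

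**Theorem 3.3.** *We have $\xi^*=1$ if and only if there are $(u,v),(u',v')\in\mathcal K^*$ and an index $i$ such that*

$$u\circ v\ge0,\qquad u\circ v'+u'\circ v\ge0,\qquad u_i,v_i,u_i',v_i'\ge0,\qquad u_iv_i'+u_i'v_i>0. \tag{4}$$

*Proof.* Assume (4). At $(u,v)+\varepsilon(u',v')$ with $\varepsilon\downarrow0$, the sum $S_+$ is at least a positive multiple of $\sqrt\varepsilon$, whereas $S_-=O(\varepsilon)$. Hence $\gamma=\infty$ and $\xi^*=1$.

Assume that (4) has no solution. Fix a closed orthant $O$ of $\mathbb R^{2m}$, and let $(u^j,v^j)$ be finitely many generators of $\mathcal K^*\cap O$. Let $I$ be the set of indices at which $O$ prescribes the signs $(+,+)$, and $J$ the set at which it prescribes different signs. The numbers

$$a_{jk}=\tfrac12\sum_{i\in I}(u^j_iv^k_i+u^k_iv^j_i),\qquad b_{jk}=-\tfrac12\sum_{i\in J}(u^j_iv^k_i+u^k_iv^j_i)$$

are nonnegative. For $(u,v)=\sum_j\lambda_j(u^j,v^j)$ with $\lambda\ge0$, put

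$$Q_+=\sum_{i\in I}u_iv_i=\sum_{j,k}a_{jk}\lambda_j\lambda_k,\qquad Q_-=\sum_{i\in J}|u_iv_i|=\sum_{j,k}b_{jk}\lambda_j\lambda_k .$$

If $a_{jk}>0$ and $b_{jk}=b_{jj}=0$, then the $j$th and $k$th generators satisfy (4). Therefore $a_{jk}>0$ implies that $b_{jk}>0$ or $b_{jj}b_{kk}>0$. Accordingly,

$$\lambda_j\lambda_k\le Q_-/b_{jk}\qquad\text{or}\qquad\lambda_j\lambda_k\le Q_-/\sqrt{b_{jj}b_{kk}}.$$

It follows that $Q_+\le c\,Q_-$ on $\mathcal K^*\cap O$ for some constant $c$. Hence $S_+^2\le mQ_+\le mc\,S_-^2$ there. There are finitely many orthants, so $\gamma<\infty$ and $\xi^*<1$. ∎

We now relate $\gamma$ to the matrix classes introduced in [2] and [9].

**Definition 3.4.** A matrix $M$ is *sufficient* if, for $G=M$ and for $G=M^T$, the inequality $v\circ Gv\le0$ implies $v\circ Gv=0$. For $\kappa\ge0$, it is a $P_*(\kappa)$-*matrix* if

$$\sum_i\big(-v_i(Mv)_i\big)_+\le(1+4\kappa)\sum_i\big(v_i(Mv)_i\big)_+\quad\text{for all }v.$$

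The class $P_*(0)$ consists of the monotone matrices. Väliaho proved that $M$ is sufficient if and only if $M\in P_*(\kappa)$ for some $\kappa$ [15], and that $M\in P_*(\kappa)$ if and only if $M^T\in P_*(\kappa)$ [16]. E.-Nagy and Végh [3] give a quantitative form of the first result. Theorem 3.3 is a finiteness criterion of the same kind for general polyhedral cones.

**Theorem 3.5.** *Let $B=0$ and $D=0$.*

1. *If $M$ is sufficient, then $\xi^*<1$. If $N=0$ and $\xi^*<1$, then $M$ is sufficient.*
2. *If $M\in P_*(\kappa)$, then $\gamma\le\sqrt{(m-1)(1+4\kappa)}$. In particular, $\xi^*\le(\sqrt m-1)/(\sqrt m+1)$ if $M$ is monotone.*
3. *If $M$ is symmetric positive definite with condition number $c$, then $\gamma\le\sqrt{m-1}\,(\sqrt c-1)/(\sqrt c+1)$.*

*The bounds in 2 and 3 are attained, with $N=0$, for all $m\ge2$, $\kappa\ge0$ and $c\ge1$.*

*Proof.* By (2), $\mathcal K^*$ is contained in the subspace $\{u=-M^Tv\}$, with equality if $N=0$. Suppose that, for some finite $\rho$,

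$$\sum_i(u_iv_i)_+\le\rho\sum_i(-u_iv_i)_+\qquad\text{whenever }u=-M^Tv. \tag{5}$$

If $S_+>0$, then some index is opposite, so at most $m-1$ indices are positive. The Cauchy–Schwarz inequality and (5) give $S_+^2\le(m-1)\rho S_-^2$. Thus (5) implies $\gamma\le\sqrt{(m-1)\rho}$.

For $\rho=1+4\kappa$, condition (5) says that $M^T\in P_*(\kappa)$. Väliaho's theorems therefore give statement 2 and the first half of statement 1.

If $N=0$ and $\gamma<\infty$, we apply the definition of $\gamma$ to both $(u,v)$ and $(-u,-v)$:

$$\sum_i(u_iv_i)_+\le S_+(u,v)^2+S_+(-u,-v)^2\le2\gamma^2S_-(u,v)^2\le2m\gamma^2\sum_i(-u_iv_i)_+ .$$

So (5) holds for a finite $\rho$, and $M$ is sufficient.

For statement 3, put $t=(\sqrt c-1)/(\sqrt c+1)$. The Kantorovich and Cauchy–Schwarz inequalities give

$$v^TMv\ge\frac{2\sqrt c}{1+c}\,\|v\|_2\|Mv\|_2\ge\frac{2\sqrt c}{1+c}\sum_i|v_i(Mv)_i| .$$

Separating the positive and negative terms yields (5) with $\rho=t^2$.

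It remains to attain the bounds. With $\rho=1+4\kappa$, $e\in\mathbb R^{m-1}$, $g=e/\sqrt{m-1}$ and $s=2t/(1+t^2)$, consider

$$M_1=\begin{pmatrix}0&-e\\ \rho e^T&0\end{pmatrix},\qquad M_2=\begin{pmatrix}I&-sg\\-sg^T&1\end{pmatrix}. \tag{6}$$

We have $\rho\sum_{i<m}v_i(M_1v)_i+v_m(M_1v)_m=0$ for all $v$. The weights in this identity lie in $[1,\rho]$, so $M_1\in P_*(\kappa)$. For $v=(e,-1)$ we get $u=(\rho e,m-1)$ and $S_+/S_-=\sqrt{(m-1)\rho}$.

The extreme eigenvalues of $M_2$ are $1\pm s$, and their ratio is $c$. For $v=(tg,1)$ we get $u=\frac{1-t^2}{1+t^2}(tg,-1)$ and $S_+/S_-=t\sqrt{m-1}$. ∎

**Corollary 1.** *For rational matrices, deciding whether $\xi^*<1$ is coNP-complete.*

*Proof.* If $\xi^*=1$, the proof of Theorem 3.3 gives a solution of (4) among the generators of some cone $\mathcal K^*\cap O$. By (2), these generators and their multipliers can be chosen of polynomial bit size. So the problem is in coNP. Hardness follows from Theorem 3.5 and the theorem of Ma, Végh and Vladu [12, Theorem 1.3] that recognizing sufficient rational matrices is coNP-complete. ∎

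**Theorem 3.6.** *Under the conditions of Step 0, the constraints in Step 2 of Algorithm 2.3 are always consistent, whichever solutions were chosen earlier. The algorithm stops at a point of $\mathcal F(\epsilon)$ after at most*

$$1+\max\{5,2\Gamma\}\Big(\sqrt{\mu^0/\underline\mu}+\ln(\mu^0/\epsilon)\Big)$$

*iterations.*

*Proof.* We show by induction that

$$\min\{\underline\mu,\mu^k/8\}\le y^k_iw^k_i\le\mu^k\qquad\text{for all }i. \tag{7}$$

This holds for $k=0$. Assume it for $k$, drop the superscript, and write $p_i=y_iw_i$. The lower bound in (7) equals $\nu^2\mu/8$, and the linearized constraint reads $\alpha_i+\beta_i\le\tau/p_i-1$. Call $i$ high if $p_i>\mu/2$ and low otherwise.

*Part A: consistency.* For a low index, $\tau/p_i-1\ge3/5$, so all of $R_{\rm low}$ is admissible. For a high index, $\tau/p_i-1\ge-\theta\ge-1/5$, so the relative steps

$$(-\theta,0),\quad(0,-\theta),\quad(\tfrac14,-\tfrac12),\quad(-\tfrac12,\tfrac14)$$

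are admissible. Let $T_i$ be the set of admissible $(dy_i,dw_i)$, and let $(u,v)\in\mathcal K^*$.

The first two steps for high indices, and the zero step for low indices, give $\psi_i\ge-\theta\sqrt{\mu u_iv_i}$ if $i$ is positive and $\psi_i\ge0$ otherwise. If $i$ is opposite, say $u_i>0>v_i$, then

$$\psi_i\ge\tfrac14u_iy_i+\tfrac12|v_i|w_i\ge\sqrt{p_i|u_iv_i|/2}\qquad(i\text{ high}),$$

$$\psi_i\ge u_iy_i+\tfrac12|v_i|w_i\ge\sqrt{2p_i|u_iv_i|}\qquad(i\text{ low}).$$

Both bounds are at least $\frac\nu2\sqrt{\mu|u_iv_i|}$. Hence $\sum_i\psi_i\ge\nu\sqrt\mu\,(S_-/2-\bar\theta S_+)\ge0$, and Lemma 3.1 gives consistency.

*Part B: the new products.* Let $p_i'=p_i(1+\alpha_i)(1+\beta_i)$ for any admissible step. Then

$$\sqrt{p_i'}\le\sqrt{p_i}\,\big(1+(\alpha_i+\beta_i)/2\big).$$

For a high index we have $p_i'\ge p_i/4>\mu/8$. If also $p_i\le\tau$, then $p_i'\le p_i\le(1-\theta/2)^2\mu$. If $p_i>\tau$, then

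$$\sqrt{p_i'}\le\frac{p_i+\tau}{2\sqrt{p_i}}\le\frac{\mu+\tau}{2\sqrt\mu}=(1-\theta/2)\sqrt\mu .$$

The vertices of $R_{\rm low}$ lie in the convex set $\{\alpha>-1,\ (1+\alpha)(1+\beta)\ge1\}$. Thus a low index satisfies

$$p_i\le p_i'\le\tfrac{25}{32}\mu\le(1-\theta/2)^2\mu .$$

This proves (7) for $k+1$.

An iteration with $\nu<1$ decreases $\sqrt\mu$ by $\bar\theta\sqrt{2\underline\mu}$, so there are at most $\bar\theta^{-1}\sqrt{\mu^0/\underline\mu}$ of them. Every other iteration multiplies $\mu$ by at most $\exp(-\bar\theta)$. The bound follows. ∎

Since $1-\xi^*<2/\gamma$, the constant $\bar\theta$ cannot in general be enlarged by a factor of four when $\Gamma=\gamma\ge5/2$. This remains true for starting points with equal products, because Part B of Theorem 3.2 produces such points for the matrices (6).

Suppose that $B=0$, $D=0$, $M\in P_*(\kappa)$, and the initial products lie within a constant ratio. The algorithm then needs $O(\sqrt{m(1+\kappa)})$ subproblems to halve $\mu^k$. For the linear complementarity problem, the corresponding interior-point bound is $O(\sqrt m(1+\kappa))$ [9], recently improved to $O(\min\{\sqrt m(1+\kappa),\,m^{9/8}\sqrt{1+\kappa}\})$ [12]. Our count is smaller, but our iteration solves a linear or quadratic program, whereas theirs solves a linear system.

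## 4. Consistency for small relaxation parameters

All data are now fixed, and no condition is placed on the matrices.

**Assumption**

(1) Problem (P) is feasible.

(2) The set $\mathcal G$ contains a point with $y,w>0$.

The second condition is only a normalization. If $y_i$ or $w_i$ vanishes on all of $\mathcal G$, then so do $y_iw_i$ and $\ell_i$. We may then regard $y_i$ and $w_i$ as components of $x$, which changes neither $\mathcal F(\tau)$ nor the solutions of $L(z,\tau)$. If no pair remains, then $\omega=0$.

Write $\zeta=(y,w)$ and $\varrho(\zeta)=\max_i\min\{y_i,w_i\}$. We call $\zeta$ *complementary* if $\varrho(\zeta)=0$.

We use Hoffman's bound [7]: for each matrix $G$ there is $H$ such that, whenever $Gz'\le g$ is consistent, every $z$ lies within $\ell_\infty$-distance $H\|(Gz-g)_+\|_\infty$ of a solution.

**Lemma 4.1.** *There are $s_0,H>0$ such that, for every $z\in\mathcal G$ with $\varrho(\zeta)\le s_0$, some $z'\in\mathcal G$ has the following properties:*

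1. *$\|z'-z\|_\infty\le H\varrho(\zeta)$;*
2. *in each pair $(y_i,w_i)$, a smallest coordinate becomes zero in $z'$;*
3. *$\zeta'_j\le\zeta_j$ for every coordinate with $\zeta_j\le s_0$.*

*Proof.* For each nonempty set $J$ of coordinates of $\zeta$, the linear program $\min_{z\in\mathcal G}\max_{j\in J}\zeta_j$ attains its value. Choose $s_0>0$ below all of these values that are positive.

Given $z$, let $J=\{j:\zeta_j\le s_0\}$. By the choice of $s_0$, some point of $\mathcal G$ vanishes on $J$. Let $J_0\subset J$ consist of one smallest coordinate from each pair. The system

$$z'\in\mathcal G,\qquad\zeta'_j\le0\ \ (j\in J_0),\qquad\zeta_j'\le\zeta_j\ \ (j\in J\setminus J_0)$$

is consistent, and $z$ violates it by at most $\varrho(\zeta)$. Only finitely many coefficient matrices occur, so Hoffman's bound applies with one constant. ∎

Let $\mathcal Z$ be the projection of $\mathcal G$ onto the $(y,w)$-space. Let $\mathcal E$ be the set of its minimal points in the componentwise order. Every point of $\mathcal Z$ lies above a point of $\mathcal E$, by compactness.

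For $c>0$, let $F(c)$ be the polytope of minimizers of $c^T\zeta$ on $\mathcal Z$. By [8], $\mathcal E$ is the union of these finitely many faces. A segment contained in $\mathcal E$ lies in one of them, namely in any one that contains its midpoint.

**Definition 4.2.** The problem is of *type I* if every point of $\mathcal E$ is complementary. It is of *type III* if $\mathcal E$ contains a segment from a complementary point $\zeta^*$ to a non-complementary point $\bar\zeta$ with

$$y^*\circ\bar w+\bar y\circ w^*=0. \tag{8}$$

In all other cases it is of *type II*.

Condition (8) forces $y_i^*=w_i^*=0$ for some $i$. Hence type III cannot occur if all feasible points of (P) are strictly complementary.

**Lemma 4.3.** *If the problem is not of type I, then some face $F(c)$ with $c>0$ contains both a complementary and a non-complementary point.*

*Proof.* Let $U_1$ be the set of $c>0$ for which all points of $F(c)$ are complementary, and $U_2$ the set for which none is. Since $F(c')\subset F(c)$ for $c'$ near $c$, these disjoint sets are open. If the lemma were false, one of them would be the whole open positive orthant. For $U_1$ this means type I. For $U_2$ it contradicts Assumption (1), because a minimal point below a complementary point is complementary. ∎

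Put $\Delta(\tau)=\max\{\varrho(\zeta):\zeta\in\mathcal E,\ y\circ w\le\tau e\}$, so that $\Delta(\tau)\le\sqrt\tau$. Such square roots are familiar from error bounds for complementarity problems [13]. Here they matter only on $\mathcal E$.

**Lemma 4.4.** *If the problem is of type II, then $\Delta(\tau)=O(\tau)$ as $\tau\downarrow0$.*

*Proof.* Let $\zeta^1,\dots,\zeta^s$ be the vertices of a face $F(c)$. Let $\zeta=\sum_j\lambda_j\zeta^j$ be a convex combination with $y\circ w\le\tau e$, and choose $k$ with $\lambda_k\ge1/s$.

Since $m\tau\ge y^Tw\ge s^{-2}(y^k)^Tw^k$, the vertex $\zeta^k$ is complementary when $\tau$ is small. With $g_j=(y^j)^Tw^k+(y^k)^Tw^j$ we then have $g_k=0$ and

$$m\tau\ge y^Tw\ge s^{-1}\sum_j\lambda_jg_j .$$

So the vertices with $g_j>0$ have total weight $O(\tau)$. Hence $\zeta$ lies within $O(\tau)$ of a point $\bar\zeta$ in the convex hull of the other vertices. This point satisfies (8) with $\zeta^*=\zeta^k$. As the type is not III, $\bar\zeta$ is complementary, and so $\varrho(\zeta)=O(\tau)$. The constants are uniform because there are finitely many faces. ∎

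**Theorem 4.5.** *Let the Assumption hold.*

1. *For type I, $\omega(\tau)=0$ for all $\tau>0$.*
2. *For type II, $\omega(\tau)=\Theta(\tau^2)$ as $\tau\downarrow0$.*
3. *For type III, $\omega(\tau)=\Theta(\tau^{3/2})$ as $\tau\downarrow0$.*

*Proof. Part A: upper bounds.* Let $z\in\mathcal F(\tau)$, and choose $\tilde z\in\mathcal G$ with $\tilde\zeta\in\mathcal E$ and $\tilde\zeta\le\zeta$. For type I, $\tilde\zeta$ is complementary, so $\ell(z,\tilde z)\le0$ and $\sigma(z)=0$.

For the other types, let $\tau\le s_0^2$. Then $\varrho(\tilde\zeta)\le\Delta(\tau)\le s_0$, and Lemma 4.1 applied to $\tilde z$ gives a point $z'$. Fix $i$ and assume by symmetry that $w_i'=0$. Then

$$\ell_i(z,z')=w_i(y_i'-y_i)\le w_i(y_i'-\tilde y_i).$$

If $\tilde y_i\le s_0$, the right-hand side is nonpositive. Otherwise $y_i>s_0$, so $w_i\le\tau/s_0$, while $y_i'-\tilde y_i\le H\Delta(\tau)$. Therefore

$$\omega(\tau)\le H\tau\Delta(\tau)/s_0 .$$

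Both upper bounds follow from Lemma 4.4 and $\Delta(\tau)\le\sqrt\tau$.

*Part B: lower bounds.* Take $(u,v)>0$ such that $\varphi(\zeta)=u^Ty+v^Tw$ attains its minimum $\varphi^*$ on $\mathcal Z$ at a complementary point $\zeta^*$ and at a non-complementary point $\bar\zeta$. This is possible by Lemma 4.3. For type III, choose these points to satisfy (8).

Let $\zeta^\circ>0$ belong to $\mathcal Z$. For small $t,\eta>0$, let $z\in\mathcal G$ project to

$$\zeta=(1-t-\eta)\zeta^*+t\bar\zeta+\eta\zeta^\circ .$$

There are positive constants $c_1,c_2,c_3$, independent of $t$ and $\eta$, with

$$\varphi(\zeta)\le\varphi^*+c_1\eta,\qquad\sum_i\min\{u_iy_i,v_iw_i\}\ge c_2t,\qquad\sum_i\max\Big\{\frac{u_i}{w_i},\frac{v_i}{y_i}\Big\}\le\frac{c_3}\eta .$$

Let $z'$ solve $L(z,\sigma)$ with $\sigma=\sigma(z)$. From $y',w'\ge0$ and $w_iy_i'+y_iw_i'\le y_iw_i+\sigma$ we get

$$u_iy_i'+v_iw_i'\le\max\{u_iy_i,v_iw_i\}+\sigma\max\Big\{\frac{u_i}{w_i},\frac{v_i}{y_i}\Big\}.$$

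Summation gives $\varphi^*\le\varphi(\zeta')\le\varphi^*+c_1\eta-c_2t+c_3\sigma/\eta$. That is,

$$\sigma(z)\ge\eta\,(c_2t-c_1\eta)/c_3 . \tag{9}$$

On the other hand,

$$y_iw_i\le t\,(y_i^*\bar w_i+\bar y_iw_i^*)+O(t^2+\eta).$$

For type II, take $\eta=c_2t/(2c_1)$. The products are $O(t)$, and the bound (9) is a positive multiple of $t^2$. For type III, take $\eta=t^2$. By (8) the products are $O(t^2)$, and (9) is at least a positive multiple of $t^3$. Choosing $t$ as a small multiple of $\tau$ or of $\sqrt\tau$, respectively, completes the proof. ∎

The order $3/2$ is always achievable with a short step. Indeed, Lemma 4.1 applied to $z\in\mathcal F(\tau)$ itself, with $\tau\le s_0^2$, gives a solution of $L(z,H\tau^{3/2}/s_0)$ within distance $H\sqrt\tau$ of $z$.

The iterates of [6] need not be feasible for the relaxed problems. To cover them, we use the following notion.

**Definition 4.6.** A sequence $\{z^k\}\subset\mathcal G$ is a *run* for the parameters $\tau^k>0$ if there is $\delta>0$ such that

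$$\|(\ell(z^k,z^{k+1})-\tau^ke)_+\|_1\le\|(\ell(z^k,z')-\tau^ke)_+\|_1$$

for all $k$ and all $z'\in\mathcal G$ with $\|z'-z^k\|_\infty\le\delta$.

A normal step of [6] makes the left-hand side zero. A restoration step makes it no larger than its minimum over a fixed fraction of the trust region. That method therefore generates a run whenever its radii are bounded away from zero.

**Theorem 4.7.** *Suppose that $\xi=\inf_k\tau^{k+1}/\tau^k>0$, and let a run converge to a feasible point $z^*$ of (P). Then, for all large $k$, the system $L(z^k,\tau^k)$ has a solution whose distance from $z^k$ tends to zero.*

*Proof.* Put $\varrho_k=\varrho(\zeta^k)$, so that $\varrho_k\to0$. Let $I$ be the set of indices with $y_i^*+w_i^*>0$. After exchanging names within pairs, we have $y_i^*>0=w_i^*$ for $i\in I$. Let $a_k=\max_{i\in I}w_i^k$, with $a_k=0$ if $I$ is empty.

For large $k$, Lemma 4.1 gives a point $z'$ with $\|z'-z^k\|_\infty\le H\varrho_k\le\delta$. For $i\notin I$, one coordinate of the pair becomes zero and the other does not increase, so $\ell_i(z^k,z')\le0$. For $i\in I$ we have $w_i'=0$, so $\ell_i(z^k,z')\le H\varrho_ka_k$. It suffices to prove that $a_k/\tau^k$ is bounded.

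By Definition 4.6, $\ell_i(z^k,z^{k+1})\le\tau^k+mH\varrho_ka_k$. For $i\in I$ this gives

$$y_i^kw_i^{k+1}\le\tau^k+a_k\big(mH\varrho_k+|y_i^{k+1}-y_i^k|\big).$$

Hence $a_{k+1}\le c\,\tau^k+\varepsilon_ka_k$ for a constant $c$ and nonnegative numbers $\varepsilon_k\to0$. For large $k$ it follows that

$$\frac{a_{k+1}}{\tau^{k+1}}\le\frac c\xi+\frac12\,\frac{a_k}{\tau^k},$$

which proves boundedness. ∎

## 5. Examples

Table 1 evaluates the sharp bounds of Theorem 3.5 through (3). Its last four columns correspond to the dimensions tested in [6]. The entries are worst cases over each matrix class, not measurements on the test problems.

**Table 1.** Smallest safe reduction factor when $B=0$ and $D=0$

| Class of $M$ | $m=2$ | $m=50$ | $m=100$ | $m=150$ | $m=200$ |
|---|---|---|---|---|---|
| Symmetric positive definite, condition number 4 | 0.026 | 0.435 | 0.552 | 0.615 | 0.656 |
| Monotone | 0.172 | 0.752 | 0.818 | 0.849 | 0.868 |
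| $P_*(1)$ | 0.420 | 0.880 | 0.914 | 0.929 | 0.939 |

The factor $0.1$ can thus force restoration for a monotone matrix of order two. Good conditioning does not prevent the threshold from tending to one as $m$ grows.

All three types of Definition 4.2 occur.

**Example 1.** For $w=x+y$ with $m=1$ and $x$ free, $\mathcal E=\{0\}$, and the type is I. For $w=1-y$, the type is II. In this case $\sigma(z)=\min\{y,w\}^2$, so $\omega(\tau)=(1-\sqrt{1-4\tau})^2/4$ for $\tau\le1/4$.

**Example 2.** Let $x$ be a free scalar, and let

$$w_1=x+y_1,\qquad w_2=x+2y_1+y_2-1 .$$

The matrix $M$ is monotone, and MPEC-LICQ holds at every feasible point. Listing coordinates in the order $(y_1,w_1,y_2,w_2)$, we have

$$\mathcal Z=\{\zeta\ge0:\ y_1+w_1+y_2-w_2=1\}.$$

The points $\zeta^*=(0,0,1,0)$ and $\bar\zeta=(\frac12,\frac12,0,0)$ minimize the sum of the coordinates and satisfy (8). So the type is III.

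The same example shows that the condition on the parameters in Theorem 4.7 cannot be weakened within the class of runs.

**Proposition 1.** *Let $\tau^k>0$ be nonincreasing with $\inf_k\tau^{k+1}/\tau^k=0$. Then Example 2 has a run that converges to a feasible point and for which $L(z^k,\tau^k)$ is inconsistent infinitely often.*

*Proof.* The hypothesis implies $\tau^k\to0$. Choose infinitely many indices $k$, at least three apart, along which

$$t=\max\{\tau^k,\ \tau^{k+1}/\tau^k\}^{1/2}$$

is below $1/3$ and tends to zero. For such a $k$, write $a=\tau^k$, $\sigma=\tau^{k+1}$ and $s^*=t+\sigma/t$, and set

$$\zeta^{k+1}=(t,\ t,\ 1-2t+a,\ a),\qquad\zeta^{k+2}=(s^*,\ 0,\ 1-s^*,\ 0).$$

Let all other iterates equal $\zeta^*$, and put $x=w_1-y_1$ throughout. The sequence converges, and every step except those leaving the points $\zeta^{k+1}$ satisfies its linearized constraints.

At $\zeta^{k+1}$, a trial point with $y_1'+w_1'=s$ has $\ell_1$-violation at least

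$$\big(t(s-t)-\sigma\big)_++\big(a(2t-a-s)-\sigma\big)_+ ,$$

with equality if $w_2'=0$. Since $a<t$, this expression is minimized at $s=s^*$. Thus $\zeta^{k+2}$ minimizes the violation, and the sequence is a run. The minimum is

$$a\,(t-a-\sigma/t-\sigma/a)\ge a\,(t-2t^2-t^3)>0,$$

so $L(z^{k+1},\tau^{k+1})$ is inconsistent. ∎
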